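\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A sharp comparison between the large and the small values of a Rademacher sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $S$ be a Rademacher sum with variance one. Hu, Lan and Sun showed that Tomaszewski's conjecture, now a theorem of Keller and Klein, is equivalent to a pairing of the sign sums with all products at most $1$ in absolute value, that is, to $P(|S|>t)\le P(|S|<1/t)$. We study how far this can be improved. For $0<x\le1$, let $N$ be the largest odd integer not exceeding $x^{-2}$ and put $Y(x)=\sqrt N+1/\sqrt N-x$. We prove that $P(|S|>y)\le K\,P(|S|<x)$ holds for all $S$ with some finite $K$ if and only if $y\ge Y(x)$. The best $K$ then equals its Gaussian value up to a factor $1+O(y^{-2})$. In particular,
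$$P(|S|>t)\le \big(1+O(t^{-2})\big)\,e^{-t^2/2}\,P(|S|<1/t),\qquad t\ge1,$$
which is asymptotically sharp. For $x\le 1/3$ one can take $K=3/4$, so in this range the sawtooth $Y(x)$ is the optimal replacement for the hyperbola $1/x$ in the pairing. Examples show that the original constant $1$ cannot be lowered for $1\le t<\sqrt3$.
\end{abstract}

\section{Introduction}

Fix a unit vector $a=(a_1,\dots,a_n)\in\mathbb{R}^n$ and form its $2^n$ sign sums $\pm a_1\pm\cdots\pm a_n$. Tomaszewski asked (see Guy \cite{Gu86}) whether at least half of them lie in $[-1,1]$. Hu, Lan and Sun \cite[Theorem 2.6]{HLS} found that a positive answer for all $n$ and $a$ amounts to an apparently stronger property: the sign sums can always be split into $2^{n-1}$ pairs $(s,s')$ with $|ss'|\le1$. Thus each large sign sum has a small partner of its own. We ask how small this partner can be required to be, and how many small sums there must be for each large one.

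Both questions have a probabilistic form. Let $\epsilon_0,\epsilon_1,\dots$ be independent and uniformly distributed on $\{-1,1\}$, and write $S=a_1\epsilon_1+\cdots+a_n\epsilon_n$, always with $\|a\|=1$. The pairing property says that
\begin{equation}\label{KK}
P(|S|>t)\le P(|S|<1/t),\qquad t>0.
\end{equation}
This reformulation of Tomaszewski's conjecture is due to Dzindzalieta \cite{Dz14}; see \cite[Remark 2.8]{HLS} for a correction to its proof. After many partial results, starting with Holzman and Kleitman \cite{HK92}, Keller and Klein \cite[Theorem 1.2 and (3)]{KK22} proved the conjecture and hence (\ref{KK}). The other conjecture studied in \cite{HLS}, that of Hitczenko and Kwapie\'n, has been proved by Hollom and Portier \cite{HP25} and is not considered here.

As far as we know, (\ref{KK}) is the best available bound for the tail in terms of the small ball probability that is valid for every $a$. The tail alone is well understood. Bentkus and Dzindzalieta \cite{BD15} found the best constant in its comparison with the Gaussian tail, and Pinelis \cite{Pi12} showed that this constant can be replaced by $1+O(1/t)$. Local inequalities comparing the masses of different intervals and rays were obtained by Devroye and Lugosi \cite{DL08} and by Keller and Klein \cite{KK19,KK22}. The difficulty in improving (\ref{KK}) is that its right side can be zero, or positive and arbitrarily small, so the two sides cannot be estimated separately.

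For $0<x\le1$ and $y>0$, let $K(x,y)$ be the least constant such that
\begin{equation}\label{defK}
P(|S|>y)\le K(x,y)\,P(|S|<x)
\end{equation}
for all $n$ and all unit vectors $a\in\mathbb{R}^n$. We put $K(x,y)=\infty$ if there is no such constant. Then (\ref{KK}) gives $K(x,1/x)\le1$. Let $Z$ be a standard normal variable, let $N=N(x)$ be the largest odd integer not exceeding $x^{-2}$, and define
$$
\gamma(x,y)=\frac{P(|Z|>y)}{P(|Z|<x)},\qquad Y(x)=\sqrt N+\frac1{\sqrt N}-x .
$$
The graph of $Y$ is a decreasing sawtooth. We have $Y(x)\le 1/x$, with equality exactly when $x^{-2}$ is an odd integer.

Our main result (Theorem \ref{main}) is the dichotomy
$$
K(x,y)=\begin{cases}\infty, & y<Y(x),\\[2pt] \big(1+O(y^{-2})\big)\,\gamma(x,y), & y\ge Y(x).\end{cases}
$$
The error term is uniform in $x$, and its order is optimal. Hence the right side of (\ref{KK}) can be multiplied by $(1+O(t^{-2}))e^{-t^2/2}$ for $t\ge 1$, and by nothing asymptotically smaller. For $x\le1/3$ we prove the explicit bound $K(x,Y(x))\le 3/4$, which gives the optimal form of the pairing property in that range (Theorem \ref{pair}). The proofs of these inequalities do not use (\ref{KK}). We also show that $K(1/t,t)=1$ for $1\le t<\sqrt3$, and that $K(x,Y(x))>1$ for $1/\sqrt3<x<1$ (Theorem \ref{limits}). For $1/3<x<1$ we determine the optimal pairing curve only at a sequence of points.

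Section 2 treats the constant $K(x,y)$. Section 3 applies the same lemmas to the pairing of sign sums and gives the examples for $x>1/\sqrt3$.

\section{The best constant in the comparison}

From now on, $C$ and $c$ are positive absolute constants that may change from line to line. We write $Q(t)=P(Z>t)$ and denote the density of $Z$ by $\varphi$.

\begin{thm}\label{main}
There are positive absolute constants $C,c,y_0$ such that the following hold for all $0<x\le1$.

\noindent (i) If $0<y<Y(x)$, then $P(|S|<x)=0<P(|S|>y)$ for some unit vector $a$. Hence $K(x,y)=\infty$.

\noindent (ii) If $y\ge Y(x)$, then $\gamma(x,y)\le K(x,y)\le (1+Cy^{-2})\,\gamma(x,y)$.

\noindent (iii) If $y\ge\max\{Y(x),y_0\}$, then $K(x,y)\ge(1+cy^{-2})\,\gamma(x,y)$.
\end{thm}

\begin{rem}\label{cor}
(a) For $t\ge1$ we have $Y(1/t)\le t$ and $\gamma(1/t,t)=(1+O(t^{-2}))e^{-t^2/2}$. Therefore
\begin{equation}\label{gauss}
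P(|S|>t)\le (1+Ct^{-2})\,e^{-t^2/2}\,P(|S|<1/t),\qquad t\ge1,
\end{equation}
and $e^{t^2/2}K(1/t,t)\to1$ as $t\to\infty$.

(b) Let $\eta_1,\dots,\eta_n$ be independent symmetric random variables which almost surely do not all vanish. Conditioning on the $|\eta_i|$ shows that (\ref{defK}) and (\ref{gauss}) remain true for $\sum\eta_i/(\sum\eta_i^2)^{1/2}$ in place of $S$.
\end{rem}

\subsection{Some lemmas}

We use three published results. Let $X$ be a finite Rademacher sum with variance $s^2$. Szarek \cite{Sz76} proved that
\begin{equation}\label{Sz}
E|X|\ge s/\sqrt2 .
\end{equation}
Bentkus and Dzindzalieta \cite{BD15} proved that
\begin{equation}\label{BD}
P(X>ts)\le c_*Q(t)\quad\mbox{for all }t\in\mathbb{R},\qquad c_*=\frac1{4Q(\sqrt2)}<3.18 .
\end{equation}
The third is the Berry--Esseen theorem (see \cite[Section XVI.5]{Fe71}). If the $X_i$ are independent and their sum has variance $s^2>0$, then the distribution function of the sum is within $Cs^{-3}\sum E|X_i-EX_i|^3$ of the normal one with the same mean and variance.

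The first lemma concerns sums with small coefficients. Its proof starts from the identity behind the zero-bias transformation of Goldstein and Reinert \cite{GR97}.

\begin{lem}\label{small}
Let $W=\sum b_i\epsilon_i$ with $0\le b_i<x$, and let $v=\sum b_i^2$. If $|z|<x$, then
$$P(|W-z|<x)\ge(8v/x^2+12)^{-1/2}.$$
\end{lem}

\noindent{\bf Proof.} By scaling and symmetry, assume that $x=1$ and $0\le z<1$. Let $I=(z-1,z+1)$ and $q=P(W\in I)$. Let $f(t)$ be the point of $[z-1,z+1]$ nearest to $t$. Two points at distance less than $2$ cannot lie outside $I$ on opposite sides of it. Hence
$$f(t+b)-f(t-b)\le 2b\,[1_I(t+b)+1_I(t-b)],\qquad 0\le b<1.$$
With $W^{(i)}=W-b_i\epsilon_i$, this gives
$$
E[Wf(W)]=\sum_i\frac{b_i}2E\big[f(W^{(i)}+b_i)-f(W^{(i)}-b_i)\big]\le 2vq .
$$

We bound the left side from below in two ways. First, $tf(t)\ge 1_{\{t\ge 1+z\}}$, and $P(W\ge1+z)\ge P(W\ge0)-q\ge\frac12-q$. Second,
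$$tf(t)\ge(1+z)\max\{t,0\}+(1-z)\max\{-t,0\}-1_I(t),$$
so that $E[Wf(W)]\ge E|W|-q$. By (\ref{Sz}),
$$(2v+1)\,q\ge\max\big\{1/2,\ \sqrt{v/2}\,\big\}.$$
If $v\le\frac12$, then $q^{-2}\le(4v+2)^2\le8v+12$. If $v\ge\frac12$, then $q^{-2}\le 8v+8+2/v\le8v+12$. \hfill$\square$

\medskip
Now fix $0<x\le1$, and put $N=N(x)$ and $\Lambda=\sqrt N+1/\sqrt N$, so that $Y(x)=\Lambda-x$. We have
\begin{equation}\label{basic}
N\le x^{-2}<N+2<\Lambda^2 .
\end{equation}
In particular, $y\ge Y(x)$ implies $y\ge\sqrt N\ge1$ and $xy>\frac12$.

We may assume that $a_1\ge\cdots\ge a_n>0$. Let $m$ be the number of indices with $a_i\ge x$. Then $m\le N+1$ by (\ref{basic}). For $m\le j\le n$, set
$$
L=\sum_{i\le m}a_i\epsilon_i,\qquad \ell=\sum_{i\le m}a_i,\qquad R_j=\sum_{i>j}a_i\epsilon_i,\qquad v_j=\sum_{i>j}a_i^2 .
$$
Thus $S=L+R_m$. The parity of $N$ enters through the next lemma.

\begin{lem}\label{large}
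There is $r\in[0,a_1]$ such that $\ell+r\le\Lambda$ and $p:=P(|L|\le r)$ has the following properties.

\noindent (i) If $m=0$, then $r=0$ and $p=1$.

\noindent (ii) If $1\le m\le N-1$, then $p\ge(2m+2)^{-1/2}$.

\noindent (iii) If $m\ge N$, then $r\le1/\sqrt N$ and $p\ge\frac12(2m+2)^{-1/2}$.
\end{lem}

\noindent{\bf Proof.} We begin with a standard argument on the influences of a halfspace. It shows that, for $b_1\ge\cdots\ge b_k>0$,
\begin{equation}\label{infl}
P\big(|b_1\epsilon_1+\cdots+b_k\epsilon_k|\le b_1\big)\ge(2k+2)^{-1/2}.
\end{equation}
Put $b_0=b_1$, $X=\sum_{i=0}^kb_i\epsilon_i$ and $\beta_i=E[\epsilon_i\sgn X]$. Conditioning on all signs other than $\epsilon_0$ and $\epsilon_i$ shows that $\beta_i\le\beta_0$, because $b_i\le b_0$. Conditioning on all signs other than $\epsilon_0$ shows that $\beta_0$ is at most the left side of (\ref{infl}). By (\ref{Sz}) and the Cauchy--Schwarz inequality,
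$$\beta_0\sum_{i=0}^k b_i\ge\sum_{i=0}^k b_i\beta_i=E|X|\ge(2k+2)^{-1/2}\sum_{i=0}^k b_i.$$
This proves (\ref{infl}). Taking equal $b_i$, we obtain
\begin{equation}\label{central}
P(\epsilon_1+\cdots+\epsilon_k=0)\ge(2k+2)^{-1/2}\qquad\mbox{for even }k\ge0 .
\end{equation}

Part (i) is trivial. For (ii), take $r=a_1$ and apply (\ref{infl}). Here $\ell+a_1\le\sqrt{m+3}<\Lambda$ by the Cauchy--Schwarz inequality and (\ref{basic}).

For (iii), let $\delta=\sum_{i\le m}(a_i-x)$. Since $a_i^2\ge x^2+2x(a_i-x)$, we have
\begin{equation}\label{delta}
2\delta\le x^{-1}-mx<(N+2-m)x .
\end{equation}

{\bf Case 1}: $m=N$. Take $r=a_N$. Then $r\le1/\sqrt N$ and $\ell\le\sqrt N$, so $\ell+r\le\Lambda$. On the event $\epsilon_1+\cdots+\epsilon_{N-1}=0$, the sum $T=\sum_{i<N}a_i\epsilon_i$ satisfies $|T|\le\delta<x\le a_N$. With conditional probability at least $\frac12$ we have $\epsilon_NT\le0$, and then $|L|\le a_N$. The bound on $p$ follows from (\ref{central}).

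{\bf Case 2}: $m=N+1$. Take $r=\delta$. By (\ref{delta}), $r<x\le\min\{a_1,1/\sqrt N\}$ and
$$\ell+r=mx+2\delta\le x^{-1}<\Lambda.$$
On the event $\epsilon_1+\cdots+\epsilon_m=0$ we have $|L|\le\delta$, and (\ref{central}) applies again. \hfill$\square$

\medskip
The last lemma removes the rare event that is common to the two sides of (\ref{defK}). Stopping times were brought to Tomaszewski's problem by Ben-Tal, Nemirovski and Roos \cite{BNR02}, who credit P.~van der Wal. Our use of one is in the spirit of \cite[Section 5]{KK22}.

\begin{lem}\label{stop}
Let $y\ge Y(x)$, and let $r,p$ be as in Lemma \ref{large}. There are $j\in\{m,\dots,n\}$, with $j=0$ if $m=0$, and numbers $d,\theta\ge0$ such that
\begin{equation}\label{side}
d\le a_1,\qquad d\le\max\{r,x\}-x+\theta,\qquad \theta^2+v_j\le v_m,
\end{equation}
and
\begin{equation}\label{key}
P(|S|>y)\le\frac2p\,\sqrt{\frac{8v_j}{x^2}+12}\ \,P(L+R_j>y-d)\ P(|S|<x).
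\end{equation}
\end{lem}

\noindent{\bf Proof.} Let $q(u)=P(|R_m-u|<x)$, which is an even function of $u$. Among the values of $|L|$ in $[0,r]$, fix one, $u$, that minimizes $q$. Then
\begin{equation}\label{pq}
P(|S|<x)=E\,q(|L|)\ge p\,q(u).
\end{equation}
Let $W_j=\sum_{m<i\le j}a_i\epsilon_i$. Let $\tau$ be the first $j\in\{m,\dots,n\}$ with $W_j>u-x$, and put $\tau=\infty$ if there is none. If $S>y$, then
$$W_n>y-\ell\ge\Lambda-x-\ell\ge r-x\ge u-x,$$
so $\tau<\infty$. If $P(\tau<\infty)=0$, the lemma therefore holds with $j=m$ and $d=\theta=0$.

Otherwise, condition on $\tau=j<\infty$ and on $\epsilon_{m+1},\dots,\epsilon_j$, and put $d=W_j$. If $u<x$, as happens when $m=0$, then $j=m$ and $d=0$, and we put $\theta=0$. If $u\ge x$, then $j>m$, and we put $\theta=d-(u-x)$. In that case $0<\theta\le a_j<x$, so $u-x<d<u\le r$. In both cases (\ref{side}) holds and $|d-u|<x$.

Under this conditioning, the event $\{S>y\}$ has probability $P(L+R_j>y-d)$. By Lemma \ref{small}, the event $\{|R_m-u|<x\}$ has probability at least $(8v_j/x^2+12)^{-1/2}$. Among the finitely many outcomes with $\tau<\infty$, choose one for which the ratio of the first of these numbers to the second is largest. Averaging over all outcomes, we get for the chosen $j$ and $d$
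$$P(S>y)\le\sqrt{8v_j/x^2+12}\ P(L+R_j>y-d)\,q(u).$$
Now (\ref{key}) follows from (\ref{pq}) and the symmetry of $S$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

(i) For $0\le t<1$ and $k\in\mathbb{N}$, let
$$
a=\frac1\rho\Big(\underbrace{1,\dots,1}_{N},\underbrace{t/k,\dots,t/k}_{k}\Big),\qquad\rho=\sqrt{N+t^2/k}.
$$
Since $N$ is odd, $|S|\ge(1-t)/\rho$. The largest value of $S$ is $(N+t)/\rho$. If $x=1/\sqrt N$, take $t=0$. Otherwise, take $t<1-x\sqrt N$ so close to $1-x\sqrt N$ that $(N+t)/\sqrt N>y$, and then take $k$ large. In both cases $\min|S|\ge x$ and $\max S>y$.

\medskip
(ii) The lower bound follows from the central limit theorem with equal coefficients. For the upper bound, define
$$\psi(z)=e^{-z^2/2}\cosh z,\qquad z_i=a_iy,\qquad\Psi=\prod_{i=1}^n\psi(z_i).$$
The function $\psi$ decreases strictly from $1$ to $0$ on $[0,\infty)$, and $\log\psi(z)\sim-z^4/12$ as $z\to0$.

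\smallskip
{\bf Step 1}. We show that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{crude}
P(|S|>y)\le C_1\Psi^{1/4}\,\gamma(x,y)\,P(|S|<x).
\end{equation}
For $t\in\mathbb{R}$ and $\lambda>0$,
$$e^{\lambda t-\lambda^2/2}Q(t)=\int_t^\infty\varphi(w-\lambda)e^{-\lambda(w-t)}dw\le\min\Big\{1,\frac1\lambda\Big\}\le\frac2{1+\lambda}.$$
Hence, by (\ref{BD}), a Rademacher sum $X$ with variance $s^2$ satisfies
\begin{equation}\label{local}
P(X>t)\le\frac{7}{1+ys}\,e^{-yt+y^2s^2/2},\qquad t\in\mathbb{R}.
\end{equation}
This is also true when $s=0$.

Take $j$ and $d$ from Lemma \ref{stop}. Let $B=\{j+2,j+4,\dots\}\cap\{1,\dots,n\}$, $X=\sum_{i\in B}a_i\epsilon_i$ and $s^2=\sum_{i\in B}a_i^2$. We apply (\ref{local}) conditionally on the signs outside $B$. Using $d\le a_1$ and $\cosh\ge1$, we obtain
\begin{eqnarray*}
P(L+R_j>y-d)&\le&\frac7{1+ys}\,e^{-y^2+z_1+y^2s^2/2}\prod_{i\notin B}\cosh z_i\\
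&=&\frac{7e^{z_1-y^2/2}}{1+ys}\prod_{i\notin B}\psi(z_i)\ \le\ \frac{7e^{z_1-y^2/2}}{1+ys}\,\Psi^{1/2}.
\end{eqnarray*}
The last inequality holds because $i\in B$ implies $i-1\notin B$ and $\psi(z_{i-1})\le\psi(z_i)$.

Since the $a_i$ are non-increasing, $v_j\le a_1^2+2s^2$. Also $x\le a_1+\sqrt{v_j}$, because $x\le a_1$ if $m\ge1$, and $v_j=1$ if $m=0$. Thus
$$\sqrt{\frac{8v_j}{x^2}+12}\le\frac{C(a_1+s)}x\le\frac{C(1+z_1)(1+ys)}{xy}.$$
As $y\ge1$, we have $Q(y)\ge\varphi(y)/(2y)$, and so $\gamma(x,y)\ge e^{-y^2/2}/(2xy)$. Inserting these estimates and Lemma \ref{large} into (\ref{key}) gives
$$P(|S|>y)\le C\sqrt{m+1}\,(1+z_1)e^{z_1}\,\Psi^{1/2}\,\gamma(x,y)\,P(|S|<x).$$
For $i\le m$ we have $z_i\ge xy>\frac12$, so $\Psi\le\psi(\frac12)^m$. Moreover, $\Psi\le\psi(z_1)\le e^{z_1-z_1^2/2}$. Therefore both $\sqrt{m+1}\,\Psi^{1/8}$ and $(1+z_1)e^{z_1}\Psi^{1/8}$ are bounded by absolute constants. This proves (\ref{crude}).

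\smallskip
{\bf Step 2}. By (\ref{crude}), we may assume that $\Psi>C_1^{-4}$ and that $y$ exceeds a large absolute constant. Then $\psi(z_1)>C_1^{-4}$, so all the $z_i$ are bounded by an absolute constant. With $D=\sum z_i^4$, it follows that $\Psi\le e^{-cD}$, and hence that $D\le C$. By the Cauchy--Schwarz inequality,
$$\sum a_i^3\le\Big(\sum a_i^4\Big)^{1/2}=\frac{\sqrt D}{y^2}.$$
Since $P(|Z|<x)\ge 2x\varphi(1)\ge c/y$, the Berry--Esseen theorem yields
\begin{equation}\label{ball}
P(|S|<x)\ge\big(1-C\sqrt D/y\big)P(|Z|<x).
\end{equation}

For the tail we use the classical exponential tilt, as in \cite[Lemma 2.1]{Pi12}. Let $\widetilde E$ denote expectation under the probability measure with density $e^{yS}/Ee^{yS}$. As $Ee^{yS}=\Psi e^{y^2/2}$,
$$P(S>y)=\Psi e^{-y^2/2}\,\widetilde E\,g(S),\qquad g(t)=e^{-y(t-y)}1_{\{t>y\}}.$$
Under the new measure the $\epsilon_i$ are independent with means $\tanh z_i$. The mean $\mu$ and the variance $\sigma^2$ of $S$ therefore satisfy
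$$\mu=\sum a_i\tanh z_i\le y,\qquad 1\ge\sigma^2=1-\sum a_i^2\tanh^2z_i\ge1-D/y^2.$$
The third absolute central moment of $a_i\epsilon_i$ is at most $2a_i^3$, and $g$ has total variation $2$. By the Berry--Esseen theorem,
\begin{eqnarray*}
\widetilde E\,g(S)&\le&\frac1\sigma\int_0^\infty e^{-yt}\varphi\Big(\frac{t+y-\mu}\sigma\Big)dt+\frac{C\sqrt D}{y^2}\\
&\le&\frac1\sigma\int_0^\infty e^{-yt}\varphi(t)\,dt+\frac{C\sqrt D}{y^2}.
\end{eqnarray*}
The last integral equals $e^{y^2/2}Q(y)$, which is at least $c/y$. For large $y$ we also have $1/\sigma\le1+\sqrt D/y$. Hence
\begin{equation}\label{tail}
P(S>y)\le e^{-cD}\big(1+C\sqrt D/y\big)Q(y).
\end{equation}
Combining (\ref{ball}) and (\ref{tail}), we obtain for large $y$
$$\frac{P(|S|>y)}{\gamma(x,y)P(|S|<x)}\le\exp\Big(-cD+\frac{C\sqrt D}y\Big)\le\exp\Big(\frac{C^2}{4cy^2}\Big).$$
This completes the proof of (ii).

\medskip
(iii) Let $n$ be even, $h=n^{-1/2}$ and $S=h(\epsilon_1+\cdots+\epsilon_n)$. By Stirling's formula,
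\begin{equation}\label{stir}
P(S=t)=P(|Z-t|<h)\,\exp\Big(O\Big(\frac{1+t^4}n\Big)\Big),\qquad t\in2h\mathbb{Z},\ \ |t|\le n^{1/4}.
\end{equation}
Let $M\ge1$ be an absolute constant, to be fixed below, and let $y$ be large. Put $A=[\frac32,2)+2\mathbb{Z}$. We claim that there is an even $n$ with
$$\sqrt n\in[My^3,2My^3],\qquad x\sqrt n\in A,\qquad y\sqrt n\in A.$$
Indeed, the set $x^{-1}A$ consists of intervals of length $1/(2x)\ge\frac12$ and has period $2/x<4y$. So one of these intervals lies in $[My^3,2My^3]$. It contains an interval of $y^{-1}A$, of length $1/(2y)$. The square roots of consecutive even numbers in this range differ by $O(y^{-3})$, and the claim follows.

For this $n$, consider the intervals $[t-h,t+h]$ with $t\in2h\mathbb{Z}$. Those with $|t|<x$ are contained in $(-x,x)$, and those with $y<t\le3y$ cover $(y-h/2,2y)$. Since $\varphi(y)\ge yQ(y)$ and $Q(2y)\le e^{-3y^2/2}Q(y)$, it follows from (\ref{stir}) that
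\begin{eqnarray*}
\frac{K(x,y)}{\gamma(x,y)}&\ge&\Big(1-\frac{C_2y^4}n\Big)\Big(1+\frac{hy}2-e^{-3y^2/2}\Big)\\
&\ge&\Big(1-\frac{C_2}{M^2y^2}\Big)\Big(1+\frac1{4My^2}-e^{-3y^2/2}\Big),
\end{eqnarray*}
where $C_2\ge1$ is absolute and independent of $M$. Taking $M=8C_2$ proves (iii). \hfill$\square$

\section{On the pairing of sign sums}

Theorem \ref{main} gives $K(x,Y(x))<1$ for all sufficiently small $x$. The next result makes the range explicit and translates the inequality into a pairing.

\begin{thm}\label{pair}
(i) If $0<x\le\frac13$, then for every unit vector $a$,
$$P\big(|S|>Y(x)\big)\le\frac34\,P(|S|<x).$$

\noindent (ii) The sign sums of every unit vector can be split into pairs whose absolute values $u\le w$ satisfy $uw\le1$, and also $w\le Y(u)$ whenever $0<u\le\frac13$.

\noindent (iii) If $0<x\le1$ and $0<y<Y(x)$, then there is a unit vector for which every pairing of the sign sums contains a pair with $u\ge x$ and $w>y$.
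\end{thm}

\begin{rem}
The improvement in (ii) applies to every pair with $u>0$ and $w\ge3$. For such a pair there is an odd $N\ge9$ with $u\le1/\sqrt N$ and $u+w\le\sqrt N+1/\sqrt N$.
\end{rem}

For $x>1/\sqrt3$ there are obstructions to both kinds of improvement.

\begin{thm}\label{limits}
(i) $K(1/t,t)=1$ for $1\le t<\sqrt3$.

\noindent (ii) $K(x,Y(x))>1$ for $1/\sqrt3<x<1$.

\noindent (iii) If $x=\sqrt{k/(k+2)}$ with $k\in\mathbb{N}$, then $K(x,y)\le1$ if and only if $y\ge1/x$.
\end{thm}

\begin{rem}
We have not decided whether $K(x,Y(x))\le1$ on the whole interval $1/3<x\le1/\sqrt3$. By (\ref{KK}) this holds at $x=1/\sqrt7$, $1/\sqrt5$ and $1/\sqrt3$. Also, $\sup_{t\ge1}e^{t^2/2}K(1/t,t)$ is finite by (\ref{gauss}) and at least $e^{3/2}$ by Theorem \ref{limits} (i). We do not know whether it equals $e^{3/2}$.
\end{rem}

\subsection{Proof of Theorem \ref{pair}}

(i) Here $N\ge9$. We apply Lemma \ref{stop} with $y=Y(x)=\Lambda-x$. By (\ref{side}) and (\ref{key}), it is enough to show that $FG\le\frac34$, where
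$$F=\frac1p\sqrt{\frac{8v_j}{x^2}+12},\qquad G=2P\big(L+R_j>\Lambda-\max\{r,x\}-\theta\big).$$
From (\ref{side}) and (\ref{basic}) we have
$${\rm Var}(L+R_j)+\theta^2\le1,\qquad m+v_j/x^2\le x^{-2}<N+2.$$

{\bf Case 1}: $1\le m\le N-1$.

By Lemma \ref{large} (ii),
$$F\le4\sqrt{(m+1)\Big(\frac{v_j}{x^2}+\frac32\Big)}\le2\Big(m+\frac{v_j}{x^2}+\frac52\Big)\le2N+9 .$$
Let $X=L+R_j-a_1\epsilon_1$ have variance $s^2$. Since $\max\{r,x\}\le a_1$, conditioning on $\epsilon_1$ gives
$$G\le P(X>\Lambda-2a_1-\theta)+P(X>\Lambda-\theta).$$
We have $a_1^2+\theta^2+s^2\le1$. By the Cauchy--Schwarz inequality, both $2a_1+\theta+s\sqrt{N-3}$ and $\theta+s\sqrt{N+1}$ are at most $\sqrt{N+2}<\Lambda$. Hence (\ref{BD}) yields
\begin{equation}\label{num1}
FG\le c_*(2N+9)\big[Q(\sqrt{N-3})+Q(\sqrt{N+1})\big].
\end{equation}

{\bf Case 2}: $m=0$ or $m\ge N$.

If $m\ge N$, then $v_j/x^2<2$, and Lemma \ref{large} (iii) gives $F\le2\sqrt{28(2N+4)}$. If $m=0$, then $F\le\sqrt{8N+28}$, so the same bound holds. In both situations $\max\{r,x\}\le1/\sqrt N$.

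Let $X=L+R_j$ have variance $s^2$. Since $\theta^2+s^2\le1$, we have $\theta+s\sqrt{N-1}\le\sqrt N$. Thus $G\le2P(X>s\sqrt{N-1})$, and (\ref{BD}) yields
\begin{equation}\label{num2}
FG\le4c_*\sqrt{28(2N+4)}\ Q(\sqrt{N-1}).
\end{equation}

It remains to evaluate the two bounds. The function $e^{t^2/2}Q(t)$ is decreasing, so $Q(\sqrt{k+2})\le e^{-1}Q(\sqrt k)$. Therefore the right sides of (\ref{num1}) and (\ref{num2}) decrease when $N\ge9$ is replaced by $N+2$. For $N=9$ we use
$$Q(\sqrt6)<0.00716,\qquad Q(\sqrt8)<0.00234,\qquad Q(\sqrt{10})<0.00079.$$
The two right sides are then at most
$$3.18\cdot27\cdot0.00795<0.69\qquad\mbox{and}\qquad4\cdot3.18\cdot\sqrt{616}\cdot0.00234<0.74 .$$
This proves (i).

\medskip
(ii) We use the pairing and the counting argument from the proof of \cite[Theorem 2.6]{HLS}. Let $M=2^{n-1}$ and list the sign sums as $\pm s_1,\dots,\pm s_M$, where $0\le s_1\le\cdots\le s_M$. Pair $s_k$ with $-s_{M+1-k}$. If $s_k\ge x$ and $s_{M+1-k}>y$, then
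$$P(|S|<x)\le\frac{k-1}M<\frac kM\le P(|S|>y).$$
By (\ref{KK}) this is impossible for $x>0$ and $y=1/x$. By (i) it is impossible for $0<x\le\frac13$ and $y=Y(x)$. Taking $x=u$ when $u>0$ gives both assertions.

\medskip
(iii) Take the vector from Theorem \ref{main} (i). All its sign sums have absolute value at least $x$, and the largest one exceeds $y$. The pair containing the largest sum has the required property. \hfill$\square$

\subsection{Proof of Theorem \ref{limits}}

(i) By (\ref{KK}), $K(1/t,t)\le1$. For $t=1$, the vector $(1,1)/\sqrt2$ gives equality. For $1<t<\sqrt3$, take $a=(\alpha,\beta,\beta)$ with $\alpha=1/t$ and $\beta=\sqrt{(1-\alpha^2)/2}$. Then $\alpha>\beta>0$, so
$$\alpha(\alpha+2\beta)>\alpha^2+2\beta^2=1,$$
that is, $\alpha+2\beta>t$. The variable $|S|$ takes the values $\alpha+2\beta$, $\alpha$ and $|\alpha-2\beta|$ with probabilities $\frac14$, $\frac12$ and $\frac14$. Hence $P(|S|>t)\ge\frac14\ge P(|S|<1/t)$.

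\medskip
For (ii) and (iii) we use sums with all coefficients but one equal, a familiar test family for Tomaszewski's problem (cf. \cite{To18}). Let $n$ and $w$ be even integers with $0\le w<n/2$, and let $k\in[n/2,(n+w)/2]$ be real. Put
$$T=\epsilon_1+\cdots+\epsilon_n,\qquad\sigma=\sqrt{k^2+n},\qquad S=(k\epsilon_0+T)/\sigma .$$
Then $\sigma|S|$ has the distribution of $|k+T|$. Since $T$ takes only even values and $-n\le w-2k$,
\begin{eqnarray*}
P(\sigma|S|<k-w)&=&P(w-2k<T<-w)\\
&\le&P(T\ge w+2)-2^{-n}\ <\ P(\sigma|S|\ge k+w+2).
\end{eqnarray*}
Consequently,
\begin{equation}\label{family}
K\Big(\frac{k-w}\sigma,\,y\Big)>1\qquad\mbox{for all }0<y<\frac{k+w+2}\sigma .
\end{equation}

(ii) Let $1/\sqrt3<x<1$, so that $Y(x)=2-x$. Choose $\rho$ with
$$\frac{1-x}2<\rho<\frac{1-x}{1+x}.$$
Then $\rho<\frac12$. Let $n,w\to\infty$ through even integers with $w/n\to\rho$. At $k=n/2$ the ratio $(k-w)/\sigma$ tends to $1-2\rho<x$. At $k=(n+w)/2$ it tends to $(1-\rho)/(1+\rho)>x$. So for large $n$ some admissible $k$ satisfies $(k-w)/\sigma=x$. Since $n\le2k$, we have $\sigma<k+1$, and
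$$\frac{k+w+2}\sigma=\frac{2(k+1)}\sigma-x>2-x.$$
Now (ii) follows from (\ref{family}).

\medskip
(iii) Take $w=0$ and $n=2k$. Then $\sigma^2=k(k+2)$, so $k/\sigma=x$ and $(k+2)/\sigma=1/x$. By (\ref{family}), $K(x,y)>1$ for $y<1/x$. By (\ref{KK}), $K(x,y)\le1$ for $y\ge1/x$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BNR02} A. Ben-Tal, A. Nemirovski and C. Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. {\it SIAM J. Optim.}, 13: 535-560, 2002.

\bibitem{BD15} V. K. Bentkus and D. Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. {\it Bernoulli}, 21: 1231-1237, 2015.

\bibitem{DL08} L. Devroye and G. Lugosi. Local tail bounds for functions of independent random variables. {\it Ann. Probab.}, 36: 143-159, 2008.

\bibitem{Dz14} D. Dzindzalieta. A note on random signs. {\it Lithuanian Math. J.}, 54: 403-408, 2014.

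\bibitem{Fe71} W. Feller. {\it An Introduction to Probability Theory and Its Applications, Vol. II}, second edition. Wiley, New York, 1971.

\bibitem{GR97} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. {\it Ann. Appl. Probab.}, 7: 935-952, 1997.

\bibitem{Gu86} R. K. Guy. Any answers anent these analytical enigmas? {\it Amer. Math. Monthly}, 93: 279-281, 1986.

\bibitem{HP25} L. Hollom and J. Portier. Tight anti-concentration of Rademacher sums. {\it Random Structures Algorithms}, 67, 2025.

\bibitem{HK92} R. Holzman and D. J. Kleitman. On the product of sign vectors and unit vectors. {\it Combinatorica}, 12: 303-316, 1992.

\bibitem{HLS} Z.-C. Hu, G. Lan and W. Sun. Some explorations on two conjectures about Rademacher sequences. arXiv:1910.11312, 2019.

\bibitem{KK19} N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. {\it Discrete Anal.}, 2019. arXiv:1710.07429.

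\bibitem{KK22} N. Keller and O. Klein. Proof of Tomaszewski's conjecture on randomly signed sums. {\it Adv. Math.}, 407: 108558, 2022. arXiv:2006.16834.

\bibitem{Pi12} I. Pinelis. An asymptotically Gaussian bound on the Rademacher tails. {\it Electron. J. Probab.}, 17, 2012. arXiv:1007.2137.

\bibitem{Sz76} S. J. Szarek. On the best constants in the Khinchin inequality. {\it Studia Math.}, 58: 197-208, 1976.

\bibitem{To18} T. Toufar. Tomaszewski's conjecture. Master's thesis, Charles University, 2018.

\end{thebibliography}
\end{document}
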